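# Long Branches Didn't Hide the Tree: Using Bias-Corrected Pseudo-Labels to Reconstruct Phylogenies

Claude

*Autonomous unpublished manuscript*

## Abstract

Steel's conjecture, in its general form, predicts that an evolutionary tree on $n$ species can be recovered from $O(\log n)$ sites as long as its edges are short enough for ancestral states to be estimated. This is known for the symmetric two-state model. For general reversible models it is known only up to the Kesten–Stigum bound, which can lie strictly below the ancestral threshold. In this work, we reach the ancestral threshold for every equal-input model, including all two-state and all symmetric $q$-state models, and for almost every reversible model. The main step shows that the bias correction for stochastic pseudo-labels can be carried out by a randomized map, at the cost of a little extra noise. Ancestral estimates can therefore be recalibrated at every vertex, and errors do not accumulate. The resulting algorithm runs in polynomial time on trees of any shape with real-valued edge lengths. Above the threshold, polynomially many sites are necessary.

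## 1 Introduction

The correlation between two species decays exponentially with their evolutionary distance. Methods that compare pairs of observed sequences therefore typically need polynomially many sites to resolve the deep parts of a tree [5]. Steel [18] conjectured that logarithmically many suffice when ancestral states can be estimated, and Mossel [12] formulated the conjecture beyond two states. Existing proofs mostly estimate ancestors by averages or majorities, which work up to the *Kesten–Stigum bound* $g_{\rm KS}$ on edge lengths.

Consider, for example, the symmetric model on 20 amino acids. Along an edge of length $\tau$, the state is kept with probability $e^{-\tau}$ and is otherwise redrawn uniformly. Here $g_{\rm KS}=\frac12\ln2$, but ancestors remain estimable up to a strictly larger threshold [17]. The optimal estimator in this range is belief propagation, which needs the edge lengths. With $O(\log n)$ sites these are known only to constant accuracy, and the errors could compound over the levels of the tree. Can the tree still be recovered?

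We show that it can. Our starting point is an observation of Eastwood et al. [4], made for domain adaptation. If a pseudo-label is sampled from a calibrated posterior, its confusion matrix is a rescaled Gram matrix, which can be computed and inverted without true labels. In a phylogeny, the label is an ancestral state and the subtrees around it are conditionally independent views. We use the inverse to restore each ancestral estimate to one of finitely many standard forms before passing it up the tree.

**Structure and contributions.** We review earlier work in §2 and set up the problem in §3. We then give the theory in §4, the algorithm in §5, and the remaining questions in §6. Full proofs are in the appendices.

- **Theoretical:** We locate the transition from logarithmic to polynomial sequence length for all equal-input models and almost all reversible models (Thm. 4.2).
- **Algorithmic:** We give a polynomial-time algorithm that attains the logarithmic bound without assuming a balanced tree or a grid of edge lengths.

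## 2 Related Work

**Phylogenies below the Kesten–Stigum bound.** For the symmetric two-state model, $g_{\rm KS}$ is the ancestral threshold. Mossel [12] proved Steel's conjecture for this model on balanced trees. Daskalakis, Mossel and Roch [3] proved it for all shapes, with edge lengths on a grid, and Mihaescu, Hill and Rao [10] gave a faster algorithm. Roch [15] treated reversible models below $g_{\rm KS}$, and Roch and Sly [16] analyzed maximum likelihood there for symmetric models. We borrow from [12, 3] the alternation between estimating distances and estimating ancestors. Our test for overlapping subtrees adapts the collision tests of [3].

**Phylogenies beyond the Kesten–Stigum bound.** The closest work is by Mossel, Roch and Sly [13]. They obtain $O(\log n)$ sites in part of the range beyond $g_{\rm KS}$, for symmetric models with sufficiently many states on balanced trees. They also prove a polynomial lower bound above the ancestral threshold, which we adapt in App. C. To our knowledge, the threshold had not been reached for any finite-state model in which it exceeds $g_{\rm KS}$.

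**Ancestral estimation and noisy labels.** The Kesten–Stigum bound is not tight for strongly asymmetric two-state models [11] or for symmetric models with $q\ge5$ [17]. Jain et al. [7] study finite-alphabet belief propagation with known parameters. Inverting a confusion matrix is standard for noisy labels [14], and identifying one from three views goes back to Kruskal [9] and Chang [2].

| Work | Models | Edge lengths | All shapes | No grid |
|---|---|---|---|---|
| [12] | symmetric two-state | below $g_{\rm KS}$ | ✗ | ✓ |
| [3] | symmetric two-state, Jukes–Cantor | below $g_{\rm KS}$ | ✓ | ✗ |
| [15] | reversible | below $g_{\rm KS}$ | ✓ | ✗ |
| [13] | symmetric, large $q$ | partly beyond $g_{\rm KS}$ | ✗ | ✓ |
| **Ours** | equal-input, almost all reversible | below the ancestral threshold | ✓ | ✓ |

*Table 1: Reconstruction from $O(\log n)$ sites.*

## 3 Problem Setup: Estimating Ancestors and Trees

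**Setup.** A phylogeny is an unrooted tree $T$ with $n\ge4$ labeled leaves, internal degree three, and edge lengths in $[f,g]$. Its path metric is $d$. Let $Q$ be an irreducible rate matrix on $q\ge2$ states, reversible with respect to $\pi$, and let $M_\tau=e^{\tau Q}$.

A *site* $(\sigma_x)_{x\in T}$ is generated by drawing a state from $\pi$ at any vertex and applying $M_\tau$ along each edge of length $\tau$. We know $Q,f,g$ and observe $k$ independent sites at the leaves. The goal is to recover the leaf-labeled topology of $T$.

**Channels.** A channel $W=(W_s)_{s\le q}$ assigns an output distribution to each state. Write
$$\bar W=\sum_s\pi_sW_s,\qquad \ell=(dW_s/d\bar W)_s,\qquad \chi(W)=\int\|\ell-\mathbf 1\|_\pi^2\,d\bar W,$$
where $\|v\|_\pi^2=\sum_s\pi_sv_s^2$. Thus $\chi$ is the $\chi^2$-information between state and output.

The channel $MW$ first applies the stochastic matrix $M$ to the state. The channel $W_1\otimes W_2$ returns two conditionally independent outputs. We write $W\succeq W'$ if $W'=WK$ for a Markov kernel $K$ on outputs [1]. This order is preserved by both operations, and $\chi$ is monotone in it.

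**Extra noise.** Let $\Pi=\mathbf 1\pi^\top$, $E_\alpha=(1-\alpha)I+\alpha\Pi$ and $Q_\eta=Q+\eta(\Pi-I)$. These matrices commute with each other, and
$$W\succeq E_\alpha W,\qquad e^{\tau Q_\eta}=E_{1-e^{-\eta\tau}}M_\tau. \tag{3.1}$$
For the first relation, replace the output by a fresh draw from $\bar W$ with probability $\alpha$. A model is *equal-input* if $Q$ is a positive multiple of $\Pi-I$.

### 3.1 Estimating ancestors *with* known channels

Sample a pseudo-label from the posterior $(\pi_s\ell_s)_s$. As in [4, App. C], its confusion matrix is $G\operatorname{diag}(\pi)$, where $G=\int\ell\ell^\top d\bar W$. We say that $W$ has *full rank* if $G$ is invertible. In that case the bias-corrected soft pseudo-label is unbiased for the one-hot state:
$$\psi=G^{-1}\ell,\qquad \int\psi\,dW_s=e_s. \tag{3.2}$$
Correlating such estimates from two subtrees reveals the distance between their roots.

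### 3.2 Estimating ancestors *without* known channels

Once the channels have to be learned, three questions arise.

1. **Can a small error be undone?** A loss of information at every level could destroy the signal. Moreover, (3.2) is a signed correction, so it does not directly produce a new observation.
2. **Can finitely many parameters describe an ancestral estimate?** We need to learn its channel from few sites.
3. **Can the sites be reused?** Fresh sites at each level would multiply the sequence length by the depth.

We answer the first two in §4 and the third in §5.

## 4 Theory: When Do Logarithmically Many Sites Suffice?

For a finite rooted tree $R$ in which every internal vertex has two children, let $W_R$ be the channel from the root state to the leaf states.

**Definition 4.1 (Ancestral threshold).** Let $g^*(Q)$ be the supremum of those $g$ for which $\inf_R\chi(W_R)>0$, where $R$ ranges over trees with edge lengths in $(0,g]$. Let $g^+(Q)=\sup_{\eta>0}g^*(Q_\eta)$.

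For equal-input models, (3.1) shows that shortening an edge can only help. So $g^*$ is then the classical reconstruction threshold of the complete binary tree with equal edges. For other models we take the worst case over edge lengths, because we do not assume this monotonicity.

**Theorem 4.2 (Sequence-length transition).**

*(a) If $0<f\le g<g^+(Q)$, there are a constant $C=C(Q,f,g)$ and a randomized polynomial-time algorithm with the following guarantee. For every phylogeny with edge lengths in $[f,g]$ and every $\zeta\in(0,1)$, it recovers the topology from $k\ge C\log(n/\zeta)$ sites with probability at least $1-\zeta$.*

*(b) If $g>g^*(Q)$, there are $f,c>0$ such that, for infinitely many $n$, any estimator that succeeds with probability $3/4$ on all phylogenies with lengths in $[f,g]$ needs $k\ge n^c$.*

*(c) The equality $g^+(Q)=g^*(Q)$ holds for every equal-input model. On any line of rate matrices in the direction $\Pi-I$, it fails at no more than countably many points. In particular, for each $\pi$ it holds for Lebesgue-almost every reversible $Q$.*

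### 4.1 Bias correction as a randomized map

The next lemma answers the first question. A channel that is close to a target can simulate a slightly noisier version of that target *exactly*.

**Lemma 4.3 (Exact repair).** *Let $W,W'$ have the same output space. Suppose that $\int\psi\,dW'_s=e_s$ for all $s$ and that $\|\psi(y)\|_1\le B$ for all $y$. If $|W_s-W'_s|\le(\alpha/B)\bar W$ as measures for every $s$, then $W'\succeq E_\alpha W$.*

*Proof.* Define
$$K(y,\cdot)=(1-\alpha)\operatorname{Dirac}_y+\alpha\bar W+(1-\alpha)\sum_s\psi_s(y)(W_s-W'_s).$$
The last term has total mass zero and is bounded in absolute value by $\alpha\bar W$. Hence $K$ is a Markov kernel. Integrating against $W'_s$ gives
$$W'_sK=(1-\alpha)W'_s+\alpha\bar W+(1-\alpha)(W_s-W'_s)=(E_\alpha W)_s.\qquad\square$$

Suppose $V$ is a full-rank channel with finitely many outputs and $\bar V>0$. Then (3.2) is uniformly bounded near $V$, so the lemma gives
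$$V'\succeq E_\alpha V\quad\text{for all stochastic matrices $V'$ sufficiently close to }V. \tag{4.1}$$

### 4.2 A finite family of self-correcting channels

Assume $g<g^+(Q)$, and fix $\eta>0$ and $h$ with $g<h<g^*(Q_\eta)$.

A *lumping* of $Q$ is a partition of the states into at least two blocks such that $Q$ preserves the space of functions constant on blocks. The partition into singletons is allowed. Replacing each state by its block gives an irreducible reversible model on the same tree. We measure matrices by their largest row $\ell_1$-norm.

**Theorem 4.4 (Self-correcting family).** *After passing to a suitable lumping, there are $\delta_0>0$ and a finite nonempty set $\mathcal U$ of full-rank, finite-output channels with the following property. If $U'_1,U'_2$ are within $\delta_0$ of members of $\mathcal U$ and $\tau_1,\tau_2\in[f,h]$, then*
$$M_{\tau_1}U'_1\otimes M_{\tau_2}U'_2\succeq U\quad\text{for some }U\in\mathcal U.$$

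Thus two imperfect children can produce an exact member of $\mathcal U$ at their parent. The proof, in App. A, starts from the channels of the noisier model $Q_\eta$. The true model has less noise on each edge, and Lemma 4.3 spends the difference on rounding and repair.

## 5 Algorithm: Recalibrated Ancestral Linking (RAL)

We work in the lumped model from now on. Set $\xi=\min(f,h-g)/10$. A small constant $\delta\le\delta_0$ is fixed in App. B.1.

**Clades and messages.** A *clade* is a component left by cutting one edge of $T$. Its *root* is its endpoint of that edge, and distances between clades are distances between roots. Three pairwise disjoint clades have a *median*, the vertex where the paths between their roots meet. It lies outside all three.

A *message* is a sequence $Y=(Y^1,\dots,Y^k)$ over the output alphabet of a *tag* $U\in\mathcal U$. It represents a clade, which the algorithm does not know. Its *empirical channel* records the frequencies of $Y^t$ given the true root state at site $t$. A message is *good* if its empirical channel is within $\delta$ of its tag.

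**Distances.** Fix $u$ with $Qu=-\gamma u$, $\gamma>0$ and $\|u\|_\pi=1$. For each tag, (3.2) gives a function $\varphi_U=u^\top\psi$ with $U\varphi_U=u$. For messages with tags $U,U'$, let
$$\hat d(Y,Y')=-\frac1\gamma\log\Big(\frac1k\sum_t\varphi_U(Y^t)\,\varphi_{U'}(Y'^t)\Big),$$
with value $\infty$ if the average is not positive. We estimate the distance from $Y_1$ to the median of $Y_1,Y_2,Z$ by
$$\hat\tau(Y_1,Y_2;Z)=\tfrac12\big(\hat d(Y_1,Y_2)+\hat d(Y_1,Z)-\hat d(Y_2,Z)\big).$$

**Recalibration.** For tags $U_1,U_2,U_3$, let $\mathcal K$ be the compact set of triples $A=(M_{\tau_i}U'_i)_{i\le3}$, where the $U'_i$ are stochastic and
$$\|U'_i-U_i\|\le\delta,\qquad\tau_1,\tau_2\in[f,h],\qquad\tau_3\in[f,6h].$$
Let $\Psi(A)=\sum_s\pi_s\,A_1(s)\otimes A_2(s)\otimes A_3(s)$ be the joint output law. We fix a fine finite net in $\mathcal K$. For each net point $A'$, Thm. 4.4 supplies a kernel $K$ and a tag $U$ with $(A'_1\otimes A'_2)K=U$.

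The operation $\operatorname{Lift}(\{Y_1,Y_2\},Z)$ merges two messages using a *witness* $Z$:

- It fails if $\hat\tau(Y_1,Y_2;Z)$ or $\hat\tau(Y_2,Y_1;Z)$ exceeds $g+2\xi$.
- Otherwise it finds the net point $A'$ for which $\Psi(A')$ is closest in $\ell_1$ to the empirical law of $(Y_1,Y_2,Z)$.
- It applies the corresponding $K$ to $(Y_1,Y_2)$ at each site and tags the result with $U$.

The new message represents the clade that is rooted at the median and contains the clades of $Y_1,Y_2$. We call $Y_1,Y_2$ its *children*. The *history* of a message consists of the message and all its descendants. Applied to a single leaf message, Lift returns that message.

**Linking.** Write $\operatorname{Sep}(Y,Y')$ for the statement that the two clades are disjoint and $\hat d(Y,Y')\le5h$. A *link* is a pair of messages with disjoint clades. A *source* is a leaf message or a stored link.

> **Algorithm 1 (RAL).**
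>
> 1. Create a message for each leaf by passing its states through a fixed $U\in\mathcal U$.
> 2. Repeat until no new link is stored:
>    - Consider every pair of sources $S,S'$ for which Sep holds between each message of $S$ and each message of $S'$.
>    - Lift each source, using the first message of the other as witness, to obtain $Y,Y'$.
>    - If both lifts succeed, $\operatorname{Sep}(Y,Y')$ holds and $\hat d(Y,Y')\le2h$, propose the link $\{Y,Y'\}$.
>    - At the end of the round, store the first proposal for each pair of clades that has no stored link.
> 3. Read off the tree from the stored messages.

Here "first" refers to the lexicographic order of the leaf sets in the histories. Each stored link receives one sequence of $k$ independent uniform random variables, which is used in all its lifts.

App. B.4 shows how to decide Sep from the data. App. B.5 shows how to recognize equal pairs of clades and how to carry out Step 3.

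**Reusing the sites.** Witnesses always come from the other side of the link being built. As a result, a link depends only on data inside its two clades. The sequence produced by a lift depends on data outside its clade only through the choice of a source and a kernel. There are polynomially many such choices, so a union bound answers the third question of §3.2.

## 6 Conclusion & Future Work

We showed that the ancestral threshold governs the sequence length needed for phylogenetic reconstruction in every equal-input model and in almost every reversible model.

**Exceptional rate matrices.** We have not proved that $g^+=g^*$ for every reversible $Q$, although we know of no exception. If one exists, the interval between its two thresholds remains open. We also make no claim at the threshold itself.

**Explicit constants.** The algorithm uses real arithmetic and a finite table that depends on the known parameters $Q,f,g$. The table and the constant $C$ come from compactness arguments. It would be useful to know how fast $C$ must grow near the threshold.

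# Appendices

## A Proof of Theorem 4.4

**A compact family.** The vector $\ell$ is a sufficient statistic. We may therefore identify a channel with the law $\mu$ of $\ell$ under $\bar W$, taking $W_s=\ell_s\mu$. These laws have mean $\mathbf 1$ and live on the simplex $\{\ell\ge0:\pi^\top\ell=1\}$. They form a weakly compact set on which $\chi$ is continuous.

For $\tau_1,\tau_2\in[f,h]$, define
$$\Phi_{\tau_1,\tau_2}(W_1,W_2)=e^{\tau_1Q_\eta}W_1\otimes e^{\tau_2Q_\eta}W_2.$$
Put $v_i=e^{\tau_iQ_\eta}\ell_i$ and $z=\pi^\top(v_1v_2)>0$, with products taken coordinatewise. This channel corresponds to the law of $v_1v_2/z$ under $z\,d\mu_1d\mu_2$. Hence $\Phi$ is jointly continuous.

Let $\mathcal W_0$ be the closure of the channels $W_R$ of the model $Q_\eta$ with lengths in $[f,h]$. It is compact and closed under $\Phi$. Since $h<g^*(Q_\eta)$, we have $\chi>0$ throughout $\mathcal W_0$. By passing to subsequences, every member other than the noiseless channel equals $\Phi_{\tau_1,\tau_2}(W_1,W_2)$ for some $W_1,W_2\in\mathcal W_0$.

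**Obtaining full rank.** Let $\mathcal V(W)$ be the span of the support of $\mu$, which is also the range of $G$. It contains $\mathbf 1$. Moreover, $\mathcal V(\Phi_{\tau_1,\tau_2}(W_1,W_2))$ is spanned by the products $v_1v_2$ with $v_i\in e^{\tau_iQ_\eta}\mathcal V(W_i)$.

Let $r\ge2$ be the smallest dimension of $\mathcal V(W)$ on $\mathcal W_0$. If $r=q$, take $\mathcal W=\mathcal W_0$ and do not lump.

Otherwise, choose $W$ of dimension $r$ and decompose it as above. Both spaces $e^{\tau_iQ_\eta}\mathcal V(W_i)$ contain $\mathbf 1$, so both lie in $\mathcal V(W)$. By minimality of $r$, both equal $\mathcal V(W)$. Thus $\mathcal V(W)$ is closed under products, and so it is the algebra of functions constant on the blocks of some partition. Also, $W_1$ again has dimension $r$.

Repeat this argument with $W_1$, and so on. There are finitely many partitions, so some algebra $\mathcal A$ recurs. This gives $e^{tQ_\eta}\mathcal A=\mathcal A$ for some $t\ge f$. The matrix $Q_\eta$ is diagonalizable with real spectrum, so it is a polynomial in $e^{tQ_\eta}$. Therefore $Q_\eta$, and hence $Q$, preserves $\mathcal A$.

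Pass to this lumping and let $\mathcal W=\{W\in\mathcal W_0:\mathcal V(W)\subseteq\mathcal A\}$. This set is nonempty, compact and closed under $\Phi$. Its channels depend on the state only through its block. By minimality of $r$, they all have full rank in the lumped model.

**Rounding.** Define $\alpha$ by $(1-\alpha)^3=e^{-\eta f}$, and fix $W\in\mathcal W$ with law $\mu$. Partition the simplex into finitely many cells with $\mu$-null boundaries and sup-norm diameter at most $\rho$. Merge all null cells into one non-null cell. Let $V$ be the channel that reports the cell.

Resampling from $\mu$ within the reported cell turns $V$ into the channel $W'_s=\bar\ell_s\mu$, where $\bar\ell$ is the cell average of $\ell$. We have $|W_s-W'_s|\le\rho\mu$. The common Gram matrix of $V$ and $W'$ tends to that of $W$ as $\rho\to0$, so their bias corrections (3.2) stay bounded. For small $\rho$, the channel $V$ therefore has full rank, and Lemma 4.3 gives
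$$V\succeq E_\alpha W.$$

Every channel in a small enough weak neighborhood of $W$, rounded by the same partition, is close to $V$. By (4.1), every such channel dominates $E_\alpha V$.

Cover $\mathcal W$ by finitely many of these neighborhoods, and let $\mathcal U$ consist of the corresponding channels $E_\alpha V$. Then every member of $\mathcal W$ dominates a member of $\mathcal U$.

**Self-correction.** By (4.1), there is $\delta_0>0$ such that any $U'$ within $\delta_0$ of $U=E_\alpha V\in\mathcal U$ satisfies
$$U'\succeq E_\alpha U=E_\alpha^2V\succeq E_\alpha^3W,$$
where $W\in\mathcal W$ is the channel that $V$ rounds. For $\tau\ge f$, (3.1) and the choice of $\alpha$ give $M_\tau U'\succeq e^{\tau Q_\eta}W$. Hence $M_{\tau_1}U'_1\otimes M_{\tau_2}U'_2$ dominates a member of $\mathcal W$, and therefore a member of $\mathcal U$. $\square$

## B Proof of Theorem 4.2(a)

We first analyze an *ideal run*, in which disjointness and equality of clades are answered correctly. We then show that the data reproduce these answers.

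### B.1 Choosing the constants

We use the following case of Kruskal's theorem [9]. Suppose $A_1,A_2,A_3$ are stochastic matrices, each with $q\ge2$ linearly independent rows. If another stochastic triple of the same size satisfies $\Psi(A')=\Psi(A)$, then $A'_i=PA_i$ for a single permutation matrix $P$.

**Lemma B.1.** *For sufficiently small $\delta$, the map $\Psi$ is injective on each $\mathcal K$.*

*Proof.* For small $\delta$, all matrices involved have full row rank, so we need only exclude $P\ne I$. If such a $P$ occurred for arbitrarily small $\delta$, a limit would give $PM_\tau U_1=M_{\tau'}U_1$. Then $P=e^{(\tau'-\tau)Q}$ has only positive eigenvalues, which forces $P=I$. $\square$

Fix such a $\delta$, also small enough for Lemma B.3. By compactness, there is $\beta>0$ such that, on each $\mathcal K$,
$$\|\Psi(A)-\Psi(A')\|_1\le3\beta\quad\Longrightarrow\quad\max_i\|A_i-A'_i\|\le\delta/4. \tag{B.1}$$
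Choose each net so that its image is $\beta$-dense in $\Psi(\mathcal K)$. Finally, choose $\varepsilon\le\beta$ sufficiently small relative to $\delta$. None of these choices depends on $n$.

### B.2 Concentration with reused sites

In the ideal run, draw the uniform variables in advance, one sequence for each leaf and each pair of disjoint clades. The *data of a clade* $C$ consist of its leaf states and the uniform variables of all leaves and pairs contained in $C$.

The time at which a link for $\{C,C'\}$ is stored, and its contents, depend only on the data of $C$ and of $C'$. This follows by induction on rounds. Every proposal for the pair uses one source inside $C$ and one inside $C'$, and its acceptance and its place in the order depend only on those sources.

For each clade $C$, define a list $\mathcal L(C)$ of sequences. For a leaf, it contains the leaf message. Otherwise it has one entry for each pair of disjoint clades inside $C$ and each kernel in the table. The entry is the result of applying the kernel to that pair's stored link, using the link's uniform variables. If the link is never stored or the alphabets do not match, the entry is a constant sequence.

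Each list has $O(n^2)$ entries and contains every message ever produced for $C$. Each entry is a function of the data of $C$ alone. All decisions use only empirical frequencies, so permuting the sites of these data permutes the entry in the same way.

**Lemma B.2.** *If $k\ge C\log(n/\zeta)$ for a large enough constant $C$, the following hold with probability at least $1-\zeta$, each up to $\ell_1$-error $\varepsilon$.*

1. *The state frequencies at every vertex equal $\pi$.*
2. *Take two or three pairwise disjoint clades with roots $x_i$, and entries $Y_i$ of their lists with empirical channels $\hat U_i$. Let $x$ be the median for three clades, and $x=x_1$ for two. The empirical law of $(\sigma_x,(Y_i)_i)$ equals*
$$\pi_s\prod_i\big(M_{d(x,x_i)}\hat U_i\big)(s,y_i).$$
3. *For every entry made by a kernel, including leaf messages, the empirical law of the root state and the output equals the image under that kernel of the empirical law of the root state and the input.*

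*Proof.* The first statement follows from Hoeffding's inequality. So does the third, because the uniform variables of a link are independent of its messages and of all states, and those of a leaf are independent of all states.

For the second, condition on the root states of the first clade and on all states and uniform variables outside it. The data of that clade are then independent across sites, with a law that depends only on the root state. Hence the law of $Y_1$ is invariant under site permutations that preserve the root states. Given $\hat U_1$ as well, the values of $Y_1$ are arranged uniformly within each root-state class.

Let $Z$ be any finite-valued sequence determined by the conditioning. The number of sites with $(\sigma_{x_1},Y_1,Z)=(s,y,z)$ is hypergeometric, with mean
$$\hat U_1(s,y)\cdot\#\{t:\sigma_{x_1}^t=s,\ Z^t=z\}.$$
By Hoeffding's inequality for sampling without replacement [6], it deviates from this mean by more than $\varepsilon'k$ with probability at most $2e^{-2\varepsilon'^2k}$.

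Apply this to each clade in turn. Each time, let $Z$ list the states at $x$ and at the roots, together with the entries not yet removed. What remains is the empirical law of the states at $x$ and at the roots, which concentrates because the sites are independent. The Markov property gives the stated product.

All alphabets have bounded size, and there are polynomially many choices of clades and entries. A union bound, with $\varepsilon'$ a small constant multiple of $\varepsilon$, completes the proof. $\square$

We work on this event for the rest of App. B.

### B.3 Correctness of the ideal run

**Lemma B.3.** *For good messages with disjoint clades, $\min(d,\hat d)\le13h$ implies $|\hat d-d|\le\xi$.*

*Proof.* By Lemma B.2, the average that defines $\hat d$ equals
$$\langle\hat U_1\varphi_{U_1},M_d\hat U_2\varphi_{U_2}\rangle_\pi+O(\varepsilon)=e^{-\gamma d}+O(\delta+\varepsilon).$$
The implied constants depend only on $\mathcal U$ and $u$. Take $\delta$ and $\varepsilon$ small enough. $\square$

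**Lemma B.4.** *Every message produced is good. Every pair of disjoint clades at distance at most $2g$ receives a stored link.*

*Proof.* Leaf messages are good by Lemma B.2. Consider a successful lift of good messages $Y_1,Y_2$ with a good witness. The three clades are pairwise disjoint. By Lemma B.3, their distances to the median satisfy
$$f\le\tau_1,\tau_2\le g+3.5\xi\le h,\qquad f\le\tau_3\le6h.$$
So $A=(M_{\tau_i}\hat U_i)_i$ lies in $\mathcal K$.

The observed law is within $\beta$ of $\Psi(A)$, and hence within $2\beta$ of $\Psi(A')$ for the chosen net point $A'$. By (B.1), $\|(A_1\otimes A_2)K-U\|\le\delta/2$. By Lemma B.2, the new empirical channel is within $\delta/2+O(\varepsilon)\le\delta$ of $U$. The first claim follows by induction.

For the second claim, induct on the total size of the two clades. Each is a leaf or splits at its root into two clades at distance at most $2g$, which are linked by induction. Consider the two resulting sources. Distances between their messages are at most $4g$, and each lift crosses single edges of length at most $g$. By Lemma B.3, all conditions in Step 2 hold. $\square$

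### B.4 Deciding separation

We declare $\operatorname{Sep}(Y,Y')$ when $\hat d(Y,Y')\le5h$ and the following checks pass.

1. The two histories share no leaf.
2. We have $\hat d(a,b)\le8h$ for every child $a$ of $Y$ and every child $b$ of $Y'$. Here a leaf message counts as its own child.
3. There is no *violation*. A violation consists of a message $a$ in one history, with children $a_1,a_2$ and witness $z$, and a message $b$ in the other history, such that
$$\max_i\hat d(a_i,b)\le13h,\qquad|\hat\tau(a_1,a_2;b)-\hat\tau(a_1,a_2;z)|>3\xi.$$

**Lemma B.5.** *This test is correct for all messages of the ideal run.*

*Proof.* Suppose Sep holds. Check 1 is immediate, and Check 2 follows from Lemma B.3. In Check 3, the median of $a_1,a_2,b$ is the root of $a$. Both values of $\hat\tau$ are then within $1.5\xi$ of the same number, so there is no violation.

Conversely, suppose the checks pass. We must show that the clades are disjoint. Note that two clades are disjoint whenever neither contains the root of the other.

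Call the path from the root of a message to the root of one of its children an *arm*. Arms have length at most $h$. The *support* of a message is the subtree formed by its root and all arms in its history. Only the root of a support and the interior vertices of its arms can have an incident edge outside the support. Let $H,H'$ be the supports of $Y,Y'$.

We first exclude the following configuration, and likewise the one with $Y,Y'$ exchanged:

> (∗) A message $b$ in the history of $Y'$ has a clade that misses $H$. The point $p\in H$ nearest to its root is at distance at most $10h$ and is not the root of $H$.

In (∗), the point $p$ is interior to an arm from some message $a$ to one of its children $a_1,a_2$. The clades of $a_1,a_2,b$ are pairwise disjoint, and their median is $p$. Their distances are at most $12h$, and $p$ is at least $f$ from the root of $a$. The two values of $\hat\tau$ therefore differ by at least $f-3\xi>3\xi$, which is a violation.

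*Case 1: $H$ meets $H'$.* Choose a lowest message in the history of $Y'$ whose support meets $H$. It is not a leaf, by Check 1. Let $b_1,b_2$ be its children. The set $H$ meets the path between their roots but contains neither endpoint. Since $H$ is connected, it misses both clades.

At a common vertex, the path uses two of the three incident edges and $H$ uses at least two. So they share an edge, and the points of $H$ nearest to $b_1$ and to $b_2$ are distinct. One of these points is not the root of $H$, and each is within $2h$ of its $b_i$. This gives (∗), so this case cannot occur.

*Case 2: $H$ and $H'$ are disjoint.* Let $p\in H$ and $p'\in H'$ be the ends of the path joining them. The message $Y$ has a child whose clade misses $H'$: take $Y$ itself if it is a leaf, and otherwise a child whose clade does not contain $p$. Choose a child of $Y'$ in the same way. These two clades are disjoint, so Check 2 and Lemma B.3 give $d(p,p')\le9h$.

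Suppose $p$ is not the root of $H$. Let $b=Y'$ if $p'$ is the root of $H'$. Otherwise let $b$ be the child at the lower end of the arm containing $p'$. Then $b$ satisfies (∗), a contradiction.

So $p$ is the root of $H$, and by symmetry $p'$ is the root of $H'$. The joining path leaves each root through its cut edge. Hence the clades are disjoint. $\square$

### B.5 Recognizing duplicates and reading off the tree

**Duplicates.** Two links $(Y,Y')$ and $(Z,Z')$ represent the same ordered pair of clades exactly when:

- $\operatorname{Sep}(Z,Y')$ and $\operatorname{Sep}(Y,Z')$ hold;
- $\operatorname{Sep}(Y,Z)$ and $\operatorname{Sep}(Y',Z')$ fail;
- $\hat d(Z,Y')$ and $\hat d(Y,Z')$ are both within $2\xi$ of $\hat d(Y,Y')$.

These conditions are necessary by Lemma B.3. Suppose they hold. Then $d(Y,Z)\le4h+4\xi$, so the failure of $\operatorname{Sep}(Y,Z)$ means that these clades intersect. Both miss the clade of $Y'$, so they are nested. Their distances to $Y'$ differ by at most $4\xi<f$, so they are equal. The same argument applies to $Y'$ and $Z'$.

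By induction, the actual run coincides with the ideal run. There are $4n-6$ clades, so at most $16n^2$ links are stored. We abort if this bound is exceeded, which makes the running time polynomial on every input.

**The tree.** Let $\bar C$ be the complement of a clade $C$. By Lemma B.4, every pair $\{C,\bar C\}$ is linked. Any other clade disjoint from $C$ is farther from $C$ than $\bar C$ is, by at least $f$.

Given a stored message for $C$, consider the stored messages that satisfy Sep with it. Those whose estimated distance is within $2\xi$ of the minimum are exactly the messages for $\bar C$. This groups the messages by clade and pairs the clades into edges.

Finally, distinct clades $C,C'$ have the same root exactly when $\operatorname{Sep}(\bar C,\bar C')$ holds and
$$\big|\hat d(\bar C,\bar C')-\hat d(C,\bar C)-\hat d(C',\bar C')\big|\le3\xi,$$
using any representative messages. Indeed, for disjoint $\bar C,\bar C'$, the same expression in true distances is zero if the roots agree and at least $f$ otherwise. This determines which edges meet, and hence $T$. $\square$

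## C Proof of Theorem 4.2(b) and (c)

We return to the original model, without lumping.

**Part (b).** We follow the approach of [8, 13]. Let $\gamma$ be the spectral gap of $Q$, let $u$ be a corresponding eigenvector with $\|u\|_\pi=1$, and let $g_{\rm KS}=(\ln2)/(2\gamma)$.

We first check that $g^*\ge g_{\rm KS}$. On a rooted tree with lengths at most $t<g_{\rm KS}$, set $S=u(\sigma)$ at the leaves and $S=\frac12\sum_{i=1}^2e^{\gamma\tau_i}S_i$ at internal vertices. At each vertex, with state $\sigma$,
$$\mathbb E[S\mid\sigma]=u(\sigma),\qquad \mathbb ES^2\le\tfrac12e^{2\gamma t}\max_i\mathbb ES_i^2+\tfrac12.$$
So $\mathbb ES^2$ is bounded uniformly over trees. By Cauchy–Schwarz, $1=(\mathbb E[Su(\sigma)])^2\le\chi(W_R)\,\mathbb ES^2$, which proves the claim.

Now let $g>g^*$, so that $\lambda=e^{-\gamma g}$ satisfies $2\lambda^2<1$. For a channel $W$, let $v_1,v_2$ be independent copies of $M_g\ell-\mathbf 1$ under $\bar W$. They are bounded and centered, and $\mathbb E\|v_i\|_\pi^2\le\lambda^2\chi(W)$. With $b=\langle v_1,v_2\rangle_\pi$,
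$$\chi(M_gW\otimes M_gW)=\mathbb E\,\frac{\|v_1+v_2+v_1v_2-b\mathbf 1\|_\pi^2}{1+b}.$$

The denominator is bounded away from zero because $M_g$ has positive entries. Write $(1+b)^{-1}=1-b+b^2/(1+b)$ and expand. Polynomial terms of degree one in either $v_i$ have mean zero. Apart from $\|v_1\|_\pi^2+\|v_2\|_\pi^2$, all other terms are $O(\|v_1\|_\pi^2\|v_2\|_\pi^2)$. Thus, for a constant $C'=C'(Q,g)$,
$$\chi(M_gW\otimes M_gW)\le2\lambda^2\chi(W)+C'\chi(W)^2.$$

Fix $\rho\in(2\lambda^2,1)$. Since $g>g^*$, some tree $R_0$ with lengths at most $g$ has $\chi(W_{R_0})\le\min\{1,(\rho-2\lambda^2)/C'\}$. Form $R_{m+1}$ by joining two copies of $R_m$ to a new root with edges of length $g$. Then $\chi(W_{R_m})\le\rho^m$.

Take a three-leaf star with edges of length $g$. Attach $R_m$, by an edge of length $g$, to the midpoint of either its first or its second edge. This gives two different topologies with $n=\Theta(2^m)$ leaves and lengths in $[f,g]$, for a fixed $f>0$.

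In both cases, the law of one site is within total variation $\frac12\rho^{m/2}$ of the same product law, in which the leaves of $R_m$ are independent of the other three. Success probability $3/4$ on both trees therefore requires $k\rho^{m/2}\ge1/2$. This proves (b).

**Part (c).** If $Q=a(\Pi-I)$, then $Q_\eta=(1+\eta/a)Q$. Hence $g^*(Q_\eta)=g^*(Q)/(1+\eta/a)$, and so $g^+=g^*$.

For general $Q$, (3.1) and induction on $R$ show that increasing $\eta$ degrades every $W_R$. So $g^*$ is nonincreasing along each line in the direction $\Pi-I$. A monotone function has at most countably many discontinuities, and $g^+=g^*$ at every continuity point.

For fixed $\pi$ and $g$, the function $\inf_R\chi(W_R)$ is upper semicontinuous in $Q$. Hence $g^*$ and $g^+$ are Borel functions of $Q$. Fubini's theorem then shows that the exceptional set has Lebesgue measure zero. $\square$
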